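# COMPUTING THE NUCLEOLUS BY SOLVING ONE LINEAR PROGRAM OF SIZE $\mathcal O(2^n\log n)$

Claude

*Autonomous unpublished manuscript*

We show that the nucleolus of any $n$-person game with a nonempty imputation set can be read off from a single linear program with $\mathcal O(2^n\log n)$ rows, columns and nonzero coefficients. All coefficients are $-1$, $0$ or $1$, and the game enters only the right-hand side, linearly. Every program that depends on the game in this way and yields the nucleolus needs at least $2^n-n-2$ inequalities.

*Key words.* TU-game, nucleolus, linear programming, sorting network.

**1. Introduction.** The nucleolus of Schmeidler (1969) is defined by a lexicographic minimization over the $2^n$ coalitions of an $n$-person game. It is usually computed by linear programming, and the known methods trade the number of programs against their size.

One line of work, going back to the scheme of Maschler, Peleg and Shapley (1979), solves a sequence of programs. Potters, Reijnierse and Ansing (1996) prove that $n-1$ programs suffice, each with about $2^n$ rows and columns, starting from coefficients $-1$, $0$ and $1$. Solymosi (1993) obtains the same number of programs. Later algorithms, such as those of Nguyen and Thomas (2016) and Benedek, Fliege and Nguyen (2021), handle much larger games, but their bounds on the number of programs are still linear in $n$.

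A second line of work uses one program. Kohlberg (1972) needs $(2^n)!$ constraints and Owen (1974) needs $\mathcal O(4^n)$, both with very large coefficients. Puerto and Perea (2013) give a program with $\mathcal O(4^n)$ rows and columns whose constraints have coefficients $-1$, $0$ and $1$. We know of no smaller published program. However, if large objective coefficients are allowed, one obtains $\mathcal O(n2^n)$ rows by combining Kohlberg's program with the formulation of the permutahedron by Goemans (2015), and we regard this as the bound to beat. Goemans also shows that his formulation has optimal order, so this route leads no further.

In this paper we construct one program with $\mathcal O(2^n\log n)$ rows, columns and nonzero coefficients. Its coefficients are $-1$, $0$ and $1$, and its objective is a single variable. Thus the $n-1$ programs of Potters et al. (1996) are replaced by one, while the bound on the total number of rows falls from $\mathcal O(n2^n)$ to $\mathcal O(2^n\log n)$. The matrix and the objective depend only on $n$, and the right-hand side is linear in the game, so no computation is hidden in setting up the program. Among such programs the size is optimal up to the factor $\log n$. These are results on size: the constants are large, and we make no claim about running times or numbers of pivots.

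The construction rests on two observations. First, one can divide the coalitions in advance into small groups, in such a way that the largest few excesses of each group determine the nucleolus up to $\mathcal O(\log n)$ dimensions. Second, each remaining dimension can be removed by fixed programs of size $\mathcal O(2^n)$. Sequential algorithms inspect a solution to see which coalitions have become constant. Here a linear program marks these coalitions, by finding a longest chord in a generic direction.

Several tools are borrowed. Rapidly decreasing weights for ordered excesses are due to Kohlberg (1972), and the relaxation of sorting networks to Goemans (2015). The groups come from a small-bias set of Alon, Goldreich, Håstad and Peralta (1992), and the generic directions from a matrix of Gabizon and Raz (2008). For the use of weights to merge successive objectives see Sherali (1982), and for linear programs that simulate networks of maxima see Hertrich and Loho (2024).

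Section 2 contains the definitions and the scheme we follow. In §3 we carry out the steps of the scheme. In §4 we merge them into one program and prove the upper and lower bounds. Section 5 treats a 3-person example, and §6 contains some comments.

**2. Preliminaries.** Let $N=\{1,\dots,n\}$ with $n\ge2$. A game is a map $v:2^N\to\mathbb R$ with $v(\emptyset)=0$. All subsets of $N$ are called coalitions. For $x\in\mathbb R^N$ we write $x(S)=\sum_{i\in S}x_i$ and $E_S(x)=v(S)-x(S)$. The *imputation set* is

$$I(v)=\{x\in\mathbb R^N\mid x(N)=v(N),\ x_i\ge v(\{i\})\text{ for all }i\},$$

and $\Gamma$ is the set of games with $I(v)\neq\emptyset$. The map $\theta$ sorts the coordinates of a vector in weakly decreasing order. For $v\in\Gamma$, the *nucleolus* $\mathrm{Nu}=\mathrm{Nu}(v)$ is the unique imputation that minimizes $\theta((E_S(x))_{S\subseteq N})$ lexicographically (Schmeidler 1969).

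We compare vectors of equal length by the following rule.

$(*)$ If $y$ and $y'$ have equally many coordinates $\ge u$ for every $u>t$, and $y$ has fewer coordinates $\ge t$ than $y'$, then $\theta(y)\prec_{\rm lex}\theta(y')$.

The next property of the nucleolus is well known (cf. Kohlberg 1971).

LEMMA 1. *Let $x\in I(v)$, $x\ne\mathrm{Nu}$, and let $\mathcal D(x)=\{S\mid x(S)\ne\mathrm{Nu}(S)\}$. Then*

$$\max_{S\in\mathcal D(x)}E_S(x)>\max_{S\in\mathcal D(x)}E_S(\mathrm{Nu}).$$

PROOF. Let $t$ be the right-hand side and suppose that the inequality fails. At the midpoint of $x$ and $\mathrm{Nu}$, every coalition in $\mathcal D(x)$ then has excess below $t$, and every other coalition has the same excess as at $\mathrm{Nu}$. By $(*)$ this contradicts the definition of $\mathrm{Nu}$. □

We now specify the programs that we allow.

DEFINITION. A *unit program* with input vector $p$ has the form

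$$\text{minimize } z_0\text{ subject to } Az\ge Bp,$$

where $A$ and $B$ are fixed matrices with entries in $\{-1,0,1\}$ and $z_0$ is a coordinate of $z$. Some coordinates of $z$ are designated as the *output*. The *size* is the number of rows, plus the number of variables, plus the number of nonzero entries of $A$ and $B$. The program *computes* a map $\varphi$ on a set $D$ if, for each $p\in D$, it has an optimal solution and every optimal solution has output $\varphi(p)$.

An equation is written as two inequalities. We use two results from the literature. Throughout, $\|\cdot\|$ is the maximum norm.

*Sorting networks* (Ajtai, Komlós and Szemerédi 1983). A comparator replaces the numbers in two given positions by their maximum and their minimum. For each $m\ge 2$ there is a fixed sequence of $\mathcal O(\log m)$ layers, each consisting of comparators on disjoint pairs of positions, that transforms every $y\in\mathbb R^m$ into $\theta(y)$.

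*Proximity* (Cook, Gerards, Schrijver and Tardos 1986; see Schrijver 1986, Theorem 10.5). Let $A$ be an integer matrix with $q$ columns whose subdeterminants are at most $\Delta$ in absolute value. If $Az\ge b$ and the system $Az'\ge b'$ is solvable, then it has a solution with $\|z-z'\|\le q\Delta\|b-b'\|$.

The intermediate results of our scheme are vectors $\ell=(\ell_S)_{S\subseteq N}$ of lower bounds. For such a vector put

$$\Pi(\ell)=\{x\in I(v)\mid x(S)\ge\ell_S\text{ for all }S\},$$

$$\mathcal B(\ell)=\{S\mid x(S)=\ell_S\text{ for all }x\in\Pi(\ell)\},$$

$$V(\ell)=\{a\in\mathbb R^N\mid a(N)=0,\ a(S)=0\text{ for all }S\in\mathcal B(\ell)\}.$$

A coalition $S$ is *settled* if $a(S)=0$ for all $a\in V(\ell)$, and *open* otherwise.

DEFINITION. The vector $\ell$ is a *state of order $d$* if

(1) $\mathrm{Nu}\in\Pi(\ell)$;

(2) $\dim V(\ell)\le d$;

(3) $v(S)-\ell_S$ has the same value for all open coalitions $S$.

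The difference of two points of $\Pi(\ell)$ lies in $V(\ell)$. Hence $\Pi(\ell)=\{\mathrm{Nu}\}$ for a state of order $0$. Put $r=\lceil\log_2n\rceil$, so that $1\le r\le n-1$. The scheme is as follows.

*Initialization:* Find a state of order $r$.

*For $d=r,r-1,\dots,1$:*

- *Step 1:* Mark the open coalitions.
- *Step 2:* Raise their lower bounds so as to obtain a state of order $d-1$.

*End:* Output the point of $\Pi(\ell)$.

**3. The steps of the scheme.** Each step must be performed by operations that are the same for all games. Fix $v\in\Gamma$.

*The initialization.* We cannot afford to sort all $2^n$ excesses. We therefore sort within small groups and retain only a fraction $\mathcal O(1/n)$ of each group.

LEMMA 2. *There are a partition of $2^N$ into groups of a common size $g=\mathcal O(n^4)$ and a positive integer $K\le g$, both depending only on $n$, such that:*

(a) *$M:=2^nK/g$ is $\mathcal O(2^n/n)$;*

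(b) *the indicator vectors of any $K$ coalitions from one group span a subspace of $\mathbb R^N$ of dimension at least $n-r$.*

PROOF. For the finitely many $n$ with $n<4r$, take one group and $K=g=2^n$.

Let $n\ge4r$. Identify the field $F$ of $4^r$ elements with the vector space $\mathbb F_2^{2r}$, which has the standard inner product $\langle\cdot,\cdot\rangle$. Write indicator vectors as elements of $F\times F\times\mathbb F_2^{n-4r}$. For $w\in\mathbb F_2^{n-4r}$ let

$$G_w=\big\{\big(y,\ u,\ w+(\langle y,u^j\rangle)_{j=1}^{n-4r}\big)\ \big|\ y,u\in F\big\}.$$

These sets partition $2^N$ and have size $g=16^r$. Put $K=2^{1-r}g$. Then $M\le2^{n+1}/n$, which is (a).

Let $\xi=(b,b',b'')$ be a nonzero linear functional on $\mathbb F_2^n$. On $G_w$ it equals, up to an additive constant,

$$\langle b',u\rangle+\Big\langle y,\ b+\sum_jb''_ju^j\Big\rangle .$$

If $b''=0$, this is a nonzero functional of $(y,u)$, and $(-1)^\xi$ has average $0$ on $G_w$. If $b''\ne0$, the average over $y$ vanishes unless $u$ is one of the at most $n$ roots of the polynomial $b+\sum_jb''_ju^j$. In both cases the average of $(-1)^\xi$ on $G_w$ is at most $n/4^r\le2^{-r}$ in absolute value.

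The indicator function of a subspace $U\subseteq\mathbb F_2^n$ of codimension $r$ is $2^{-r}\sum_{\xi\in U^\perp}(-1)^\xi$. So the fraction of $G_w$ that lies in $U$ is at most $2^{-r}(1+(2^r-1)2^{-r})<K/g$. Therefore any $K$ elements of $G_w$ have rank greater than $n-r$ over $\mathbb F_2$. Their real rank is at least as large, since an odd determinant is nonzero. □

Let $R(x)\in\mathbb R^M$ list the $K$ largest excesses at $x$ of every group, with multiplicities. Let $c(x)$ be the maximum, over all groups, of the $K$th largest excess in the group. The continuous map

$$T(x)=(\theta(R(x)),x_1,\dots,x_n)\in\mathbb R^{M+n}$$

has a unique lexicographic minimizer $\hat x$ on the compact set $I(v)$. The initialization returns

$$\ell_S=v(S)-\max\{E_S(\hat x),c(\hat x)\}\qquad(S\subseteq N).\tag{1}$$

LEMMA 3. *The vector (1) is a state of order $r$.*

PROOF. Put $c^*=c(\mathrm{Nu})$. We first show that

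$$\ell_S=v(S)-\max\{E_S(\mathrm{Nu}),c^*\}\qquad(S\subseteq N).\tag{2}$$

We may assume $\hat x\ne\mathrm{Nu}$. Let $t=\max_{S\in\mathcal D(\hat x)}E_S(\hat x)$. By Lemma 1, $E_S(\mathrm{Nu})<t$ for all $S\in\mathcal D(\hat x)$. Let $n_G(x,u)$ be the number of coalitions in the group $G$ with $E_S(x)\ge u$. Then $R(x)$ has $\sum_G\min\{K,n_G(x,u)\}$ coordinates $\ge u$.

For $u>t$ we have $n_G(\hat x,u)=n_G(\mathrm{Nu},u)$. Also $n_G(\hat x,t)\ge n_G(\mathrm{Nu},t)$, with strict inequality for some group. If $t>c^*$, then $n_G(\mathrm{Nu},t)<K$ for every group, and $(*)$ gives $\theta(R(\mathrm{Nu}))\prec_{\rm lex}\theta(R(\hat x))$. This contradicts the choice of $\hat x$. So $t\le c^*$.

Thus every $S\in\mathcal D(\hat x)$ has $E_S(\hat x)\le c^*$ and $E_S(\mathrm{Nu})<c^*$. It follows that

$$\max\{E_S(\hat x),c^*\}=\max\{E_S(\mathrm{Nu}),c^*\}\quad\text{for all }S,$$

whence $c(\hat x)\le c^*$. It also follows that the coalitions with $E_S(\mathrm{Nu})\ge c^*$ have the same excess at $\hat x$, whence $c(\hat x)\ge c^*$. This proves (2), and (2) shows that $\mathrm{Nu}\in\Pi(\ell)$.

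Now let $x\in\Pi(\ell)$, $x\neq\mathrm{Nu}$, and let $S'$ maximize $E_S(x)$ over $\mathcal D(x)$. By Lemma 1 and (2),

$$E_{S'}(\mathrm{Nu})<E_{S'}(x)\le\max\{E_{S'}(\mathrm{Nu}),c^*\},$$

so $E_{S'}(x)\le c^*$. By Lemma 1 again, $E_S(\mathrm{Nu})<c^*$ for all $S\in\mathcal D(x)$. Hence every coalition with $E_S(\mathrm{Nu})\ge c^*$ satisfies $x(S)=\mathrm{Nu}(S)=\ell_S$ throughout $\Pi(\ell)$, and so belongs to $\mathcal B(\ell)$.

Some group contains $K$ such coalitions, so $\dim V(\ell)\le r$ by Lemma 2. An open coalition is not in $\mathcal B(\ell)$, so it has $E_S(\mathrm{Nu})<c^*$ and $v(S)-\ell_S=c^*$. □

*Step 1.* We need linear functions that are in general position with respect to every subspace that can occur as $V(\ell)$. Put

$$\beta=2^{n^3},\qquad\Lambda=\beta^{n^3},\qquad h_j(a)=\sum_{i\in N}\beta^{ij}a_i\quad(1\le j\le n-1).$$

The degree argument in the next proof is that of Gabizon and Raz (2008).

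LEMMA 4. *Let $\mathcal A$ be a collection of coalitions with $N\in\mathcal A$, and let $U=\{a\mid a(S)=0\text{ for all }S\in\mathcal A\}$ have dimension $q$. If $a\in U$ and $h_1(a)=\dots=h_q(a)=0$, then $a=0$.*

PROOF. We may assume $1\le q\le n-1$. Consider the matrix whose rows are the indicator vectors of $\mathcal A$. Exactly $q$ of its columns, say $p_1<\dots<p_q$, lie in the span of the preceding columns. Cramer's rule gives integer vectors $u^1,\dots,u^q\in U$, with entries at most $(n-1)!$ in absolute value, such that the last nonzero entry of $u^m$ is in position $p_m$. These vectors form a basis of $U$. It suffices to show that $f(\beta)\ne0$, where

$$f(X)=\det\Big(\sum_{i\in N}u^m_iX^{ij}\Big)_{j,m=1}^q .$$

The term of a permutation $\pi$ has degree $\sum_jj\,p_{\pi(j)}$. This is largest for the identity and for no other permutation, so $f\neq0$. The coefficients of $f$ are integers of absolute value at most $q!\,(n!)^q\le(n!)^n<\beta$. If $\beta$ were a root, it would divide the lowest nonzero coefficient, which is impossible. □

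Let $\ell$ be a state of order $d$, where $1\le d\le r$. If $\dim V(\ell)=d$, open coalitions exist, and we define

$$\tau=\max_{x\in\Pi(\ell)}\ \min_{S\text{ open}}\ (x(S)-\ell_S)\ \ge 0.$$

If $\dim V(\ell)<d$, we define $\tau=0$. This is the amount by which the bounds of the open coalitions will be raised. Consider the following program in the variables $x$ and $a$:

$$\begin{aligned}&\text{maximize }h_d(a)\text{ subject to}\\&x\in I(v),\qquad a(N)=0,\qquad h_1(a)=\dots=h_{d-1}(a)=0,\\&x(S)+a(S)\ge\ell_S,\qquad x(S)-a(S)\ge\ell_S\qquad(S\subseteq N).\end{aligned}\tag{3}$$

From an optimal $a$ we form the *marks*

$$\gamma=\Lambda h_d(a),\qquad\alpha_S=\min\{\gamma,\Lambda^2|a(S)|\}\quad(S\subseteq N).\tag{4}$$

LEMMA 5. *Program (3) has an optimal solution, and the optimal $a$ is unique. We have $\gamma\ge\tau$, and $\gamma=0$ if $\dim V(\ell)<d$. Moreover, $\alpha_S=\gamma$ for open $S$ and $\alpha_S=0$ for settled $S$.*

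PROOF. The pair $(\mathrm{Nu},0)$ is feasible. The last constraints say that $|a(S)|\le x(S)-\ell_S$. So every feasible pair has $x\in\Pi(\ell)$, and hence $a\in V(\ell)$. If $\dim V(\ell)<d$, Lemma 4 forces $a=0$, and all assertions hold.

Let $\dim V(\ell)=d$. By Lemma 4, the equations $h_1=\dots=h_{d-1}=0$ define a line in $V(\ell)$ on which $h_d$ is not identically zero. This line is the solution set of $n-1$ independent integer equations with coefficients between $0$ and $\beta^{n(n-1)}$. By Cramer's rule it is spanned by an integer vector $k$ with $\sum_i|k_i|\le n!\,\beta^{n(n-1)^2}$. Since $n!\,\beta^{n^2(n-1)}\le\Lambda$, we can choose the sign of $k$ so that

$$1\le h_d(k)\le\Lambda,\qquad|k(S)|\le\Lambda\quad\text{for all }S.$$

For settled $S$ we have $k(S)=0$. For open $S$ the space $\{a\in V(\ell)\mid a(S)=0\}$ has dimension $d-1$, so by Lemma 4 it does not contain $k$. Thus $|k(S)|\ge1$.

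Program (3) therefore asks for $a=\lambda k$ with the largest $\lambda$ such that some $x\in\Pi(\ell)$ satisfies $|\lambda k(S)|\le x(S)-\ell_S$ for all open $S$. This $\lambda$ exists, and $\tau/\Lambda\le\lambda\le\tau$. Consequently

$$\tau\le\Lambda\lambda\le\gamma\le\Lambda^2\lambda .$$

For open $S$ we get $\Lambda^2|a(S)|\ge\Lambda^2\lambda\ge\gamma$, and for settled $S$ we have $a(S)=0$. □

*Step 2.* With the marks as data, we solve

$$\begin{aligned}&\text{minimize }t\text{ subject to}\\&t\ge0,\qquad x\in I(v),\\&x(S)\ge\ell_S,\qquad x(S)+t\ge\ell_S+\alpha_S\qquad(S\subseteq N).\end{aligned}\tag{5}$$

With the optimal value $\hat t$ we put

$$\ell'_S=\ell_S+\max\{0,\alpha_S-\hat t\}\qquad(S\subseteq N).\tag{6}$$

LEMMA 6. *The vector $\ell'$ is a state of order $d-1$.*

PROOF. If $\dim V(\ell)<d$, then all marks vanish, $\hat t=0$ and $\ell'=\ell$, which is a state of order $d-1$.

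Let $\dim V(\ell)=d$. By Lemma 5, the last constraint of (5) is redundant for settled $S$, and reads $x(S)-\ell_S\ge\gamma-t$ for open $S$. As $\gamma\ge\tau$, we find $\hat t=\gamma-\tau$. So $\ell'_S=\ell_S+\tau$ for open $S$ and $\ell'_S=\ell_S$ for settled $S$. In particular $\emptyset\neq\Pi(\ell')\subseteq\Pi(\ell)$.

Take $x\in\Pi(\ell')$ and suppose $x\ne\mathrm{Nu}$. Since $x-\mathrm{Nu}\in V(\ell)$, all coalitions in $\mathcal D(x)$ are open. Let $c$ be the common value of $v(S)-\ell_S$ on the open coalitions. Then $E_S(x)\le c-\tau$ on $\mathcal D(x)$. By Lemma 1, $E_S(\mathrm{Nu})<c-\tau$ on $\mathcal D(x)$, that is, $\mathrm{Nu}(S)>\ell'_S$. Outside $\mathcal D(x)$ we have $\mathrm{Nu}(S)=x(S)\ge\ell'_S$. So $\mathrm{Nu}\in\Pi(\ell')$ in every case.

The coalitions in $\mathcal B(\ell)$ keep their bounds, so $\mathcal B(\ell)\subseteq\mathcal B(\ell')$. Furthermore, some coalition that is open for $\ell$ belongs to $\mathcal B(\ell')$. Otherwise an average of points of $\Pi(\ell')$ would satisfy $x(S)-\ell_S>\tau$ for all open $S$, against the definition of $\tau$. Hence $V(\ell')$ is a proper subspace of $V(\ell)$. Finally, a coalition that is open for $\ell'$ is open for $\ell$, and so has $v(S)-\ell'_S=c-\tau$. □

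**4. Size of the program.** We now come to the main result.

THEOREM 1. *For every $n\ge2$ there is a unit program of size $\mathcal O(2^n\log n)$, with the coalition values as its input, that computes the nucleolus of every $n$-person game with a nonempty imputation set.*

We first write the scheme as a chain of unit programs of total size $\mathcal O(2^n\log n)$, each taking the output of its predecessor as input. Then we show that any such chain can be merged at the cost of a constant factor. The following devices are used throughout.

(i) The equations $z'=z$ and $z''=z+z'$ double a variable. So multiplication by $2^L$ costs size $\mathcal O(L)$, and by Horner's rule a sum $\sum_{j=0}^m2^{Lj}z_j$ costs $\mathcal O(mL)$.

(ii) All sums $x(S)$ together cost $\mathcal O(2^n)$, since each arises from a smaller one by adding one coordinate.

(iii) Maxima of given numbers are computed simultaneously by introducing an upper bound for each maximum and minimizing the sum of these bounds. Minima and absolute values are treated likewise. The size is linear in the number of terms.

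(iv) Data needed later in the chain are copied from input to output, at a cost linear in their number.

CLAIM 1. *The initialization is performed by a chain of unit programs of total size $\mathcal O(2^n\log n)$.*

PROOF. Let $\rho$ be the least power of two that exceeds $n!$, and put

$$\Phi(x)=\sum_{j=1}^{M+n}\rho^{M+n-j}\,T_j(x).$$

Let $\sigma_j(y)$ denote the sum of the $j$ largest coordinates of $y$. The number $\sigma_j(R(x))$ is the largest total excess of $j$ coalitions of which at most $K$ come from any one group. So it is convex in $x$. By partial summation, $\Phi$ is a positive combination of these functions plus a linear function. Hence $\Phi$ is convex.

*The point $\hat x$ is the only minimizer of $\Phi$ on $I(v)$.* Let $x\in I(v)$, $x\ne\hat x$. By convexity it suffices to show that $\Phi$ has positive slope at $\hat x$ in the direction $x-\hat x$. There is an ordering of the coalitions in which the excesses are weakly decreasing on a whole initial piece of the segment from $\hat x$ to $x$. Let $Q$ be the polytope of all imputations at which the excesses are weakly decreasing in this ordering. On $Q$, each $T_j$ coincides with one fixed function $E_S$ or $x_i$, so $\Phi$ is affine there.

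The constraints of $Q$ have coefficients in $\{-1,0,1\}$. Intersect the cone of feasible directions of $Q$ at $\hat x$ with each orthant, and apply Cramer's rule to the extreme rays. This shows that the cone is generated by nonzero integer vectors with entries at most $(n-1)!$ in absolute value. Along such a vector the slopes of the $T_j$ are integers of absolute value at most $n!$, and they are not all zero. The first nonzero slope is positive, by the choice of $\hat x$. Since $\rho\ge n!+1$, the slope of $\Phi$ is positive too. As $x-\hat x$ is a nonzero nonnegative combination of these generators, the assertion follows.

*A program for $\hat x$.* We relax a sorting network as follows. A comparator with inputs $y_1,y_2$ gets output variables $y^+$ (for the maximum) and $y^-$, subject to

$$y^+\ge y_1,\qquad y^+\ge y_2,\qquad y^++y^-=y_1+y_2 .$$

The final outputs are required to satisfy $z_1\ge z_2\ge\cdots$. The values of the exact network are feasible. In any feasible solution, the vector before a comparator is a convex combination of the vector after it and the same vector with $y^+$ and $y^-$ exchanged. As $\sigma_j$ is convex and symmetric, it does not decrease along the network. So for input $y$ we have $z_1+\dots+z_j\ge\sigma_j(y)$ for all $j$.

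Now take variables $x\in I(v)$ and feed the excesses of each group into a relaxed network. Collect the first $K$ outputs of all these networks in a vector $u\in\mathbb R^M$. Feed $u$ into one more relaxed network, with outputs $z_1,\dots,z_M$.

The $j$ largest coordinates of $R(x)$ can be taken to consist of the $j_G\le K$ largest excesses of each group $G$, for suitable numbers $j_G$. Comparing them with the first $j_G$ outputs of the network of $G$ gives

$$z_1+\dots+z_j\ge\sigma_j(u)\ge\sigma_j(R(x))\qquad(1\le j\le M).$$

By partial summation,

$$\sum_{j=1}^M\rho^{M+n-j}z_j+\sum_{i=1}^n\rho^{n-i}x_i\ \ge\ \Phi(x),$$

with equality for the exact networks. So the left-hand side has a minimum, and every minimizer has $x=\hat x$.

The excesses cost $\mathcal O(2^n)$, the group networks $\mathcal O(2^n\log g)$, the last network $\mathcal O(M\log M)$, and the objective $\mathcal O((M+n)\log\rho)$. We have $\log g=\mathcal O(\log n)$, $M=\mathcal O(2^n/n)$ and $\log\rho=\mathcal O(n\log n)$. The total is $\mathcal O(2^n\log n)$.

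*From $\hat x$ to $\ell$.* We compute the excesses at $\hat x$ and sort them within the groups by exact networks. By (iii) and (iv), each of the $\mathcal O(\log n)$ layers, taken for all groups at once, is a unit program of size $\mathcal O(2^n)$. Two more programs of this size give $c(\hat x)$ and the vector (1). □

CLAIM 2. *For each $d\in\{1,\dots,r\}$, Steps 1 and 2 are performed by a chain of unit programs of total size $\mathcal O(2^n)$.*

PROOF. The first program is (3), with outputs $\gamma$ and $\Lambda^2a$. These are unique by Lemma 5. By (i), the functions $h_j$ and the $n+1$ multiplications by $\Lambda$ or $\Lambda^2$ cost $\mathcal O(n^7)$, which is $\mathcal O(2^n)$. By (ii), the other constraints cost $\mathcal O(2^n)$.

The second program computes the numbers $|\Lambda^2a(S)|$, and the third the marks (4). The fourth is (5), with output $\hat t$, and the fifth computes (6). By (ii)–(iv), each has size $\mathcal O(2^n)$. □

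In a merged program, an early part may deviate from its optimum in order to improve the objective of a later part. The next claim shows that the weights needed to prevent this can be generated within the size already available.

CLAIM 3. *For $j=1,\dots,q$, let a unit program of size $s_j$ compute $\varphi_j$ on $D_j$, where $\varphi_j(D_j)\subseteq D_{j+1}$ for $j<q$. Then $\varphi_q\circ\dots\circ\varphi_1$ is computed on $D_1$ by a unit program of size $\mathcal O(s_1+\dots+s_q)$, with an absolute constant.*

PROOF. First consider one program of size $s$ that computes $\varphi$ on $D$, and put $H=8^s\ge s^22^s$. The determinant of a matrix with entries in $\{-1,0,1\}$ is bounded in absolute value by the product of the numbers of nonzero entries in its rows. So all subdeterminants of $A$ are at most $2^s$ in absolute value. This remains true if we append a row that bounds $z_0$ from above.

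Let $p^*\in D$ have optimal value $f^*$. Let $p$ be any vector, not necessarily in $D$, and let $Az\ge Bp$. Write $\varepsilon=\|p-p^*\|$ and $\delta=z_0-f^*$. Note that $\|Bp-Bp^*\|\le s\varepsilon$.

By the proximity theorem, there is a feasible solution for $p^*$ within distance $H\varepsilon$ of $z$. Hence $\delta\ge-H\varepsilon$, and so $|\delta|\le\delta+2H\varepsilon$. Next append the row that bounds the objective, by $f^*+\delta$ for the input $p$ and by $f^*$ for the input $p^*$. The proximity theorem now gives an *optimal* solution for $p^*$ within distance $H(\varepsilon+|\delta|)$ of $z$. Its output is $\varphi(p^*)$. Therefore

$$\|\mathrm{output}(z)-\varphi(p^*)\|\le H\delta+4H^2\varepsilon.\tag{7}$$

Now write down the constraints of all $q$ programs in disjoint variables $z^1,\dots,z^q$, using the output variables of each program as the input of the next. With $H_j=8^{s_j}$, add the equations

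$$F_0=0,\qquad F_j=H_jz^j_0+4H_j^2F_{j-1}\quad(j=1,\dots,q),$$

and minimize $F_q$. By (i), the $j$th equation costs size $\mathcal O(s_j)$. So this is a unit program of the stated size.

Fix an input in $D_1$. Solving the programs one after another gives a feasible solution, with outputs $p_j^*$ and values $F_j^*$. For an arbitrary feasible solution let $\varepsilon_j=\|\mathrm{output}(z^j)-p_j^*\|$ and $\varepsilon_0=0$. By (7) and induction on $j$,

$$\varepsilon_j\le F_j-F_j^*\qquad(j=0,\dots,q).$$

Hence $F_q^*$ is the minimum, and every optimal solution has $\varepsilon_q=0$. □

PROOF OF THEOREM 1. Take the chain of Claim 1, followed by the chains of Claim 2 for $d=r,\dots,1$, and copy $v$ along. As the domain of each program take the set of inputs that it receives when $v$ ranges over $\Gamma$. By Lemmas 3 and 6 the result is a state $\ell$ of order $0$. A last program of size $\mathcal O(2^n)$, with constraints $z_0=0$ and $x\in\Pi(\ell)$, outputs $x=\mathrm{Nu}(v)$. The sizes add up to $\mathcal O(2^n\log n)+(r+1)\,\mathcal O(2^n)=\mathcal O(2^n\log n)$. Now apply Claim 3. □

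At most the factor $\log n$ can be saved, even with arbitrary real coefficients and any number of variables and equations.

THEOREM 2. *Consider a linear program with a fixed real matrix, a fixed objective and a right-hand side that is affine in $v$. Suppose that for every $v\in\Gamma$ it has an optimal solution, and that $n$ designated variables equal $\mathrm{Nu}(v)$ in every optimal solution. Then it has at least $2^n-n-2$ inequalities, sign constraints included.*

PROOF. Let the constraints be $Az\ge Bv+b$, with $m$ rows, and $A'z=B'v+b'$. The set $\Gamma$ has interior points in the $(2^n-1)$-dimensional space of games, and the equations are solvable for all $v\in\Gamma$. So $A'Z=B'$ for some matrix $Z$. The kernel $W$ of $AZ-B$ has dimension at least $2^n-1-m$. We show that $\dim W\le n+1$.

Let $w\in W$. Translation by $\varepsilon Zw$ maps the feasible set for $v$ onto the feasible set for $v+\varepsilon w$, and changes the objective by a constant. Let $y\in\mathbb R^N$ consist of the designated coordinates of $Zw$. For $v$ in the interior of $\Gamma$ and small $\varepsilon$ we get $\mathrm{Nu}(v+\varepsilon w)=\mathrm{Nu}(v)+\varepsilon y$.

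Put $u(S)=w(S)-y(S)$. Adding an additive game translates the nucleolus by the corresponding vector, so

$$\mathrm{Nu}(v+\varepsilon u)=\mathrm{Nu}(v).\tag{8}$$

In particular $u(N)=0$.

Let $\mathcal P$ be a partition of $N$ into two or three nonempty coalitions. Define $v(N)=0$, $v(S)=-1$ for $S\in\mathcal P$, and $v(S)=-2$ for all other nonempty $S$. This game lies in the interior of $\Gamma$. Let $\bar u$ be the average of $u$ over $\mathcal P$.

In the game $v+\varepsilon u$, the average excess over $\mathcal P$ is $-1+\varepsilon\bar u$ at every imputation. Give each $S\in\mathcal P$ the amount $\varepsilon(u(S)-\bar u)$, split equally among its members. For small $\varepsilon$ this is an imputation, and its largest excess over $S\ne\emptyset,N$ is exactly $-1+\varepsilon\bar u$. So at the nucleolus all coalitions in $\mathcal P$ have this excess, and each $S\in\mathcal P$ receives $\varepsilon(u(S)-\bar u)$. By (8) this amount does not depend on $\varepsilon$. Hence $u$ is constant on $\mathcal P$.

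It follows that $u(S)=u(S')$ for any two disjoint nonempty coalitions. Comparing with singletons, we see that $u$ is constant on all $S\ne\emptyset,N$. Thus $w$ is an additive game plus a multiple of one fixed game, and $\dim W\le n+1$. □

**5. An example.** We illustrate Steps 1 and 2. Let $N=\{1,2,3\}$, $0\le\eta\le1$, and

$$v(N)=9,\quad v(12)=5,\quad v(13)=5-\eta,\quad v(23)=1,\quad v(i)=0\ \ (i\in N).$$

For $\eta=0$ this is the example of Potters et al. (1996). With three players our initialization would already find the nucleolus, so we start instead from $\ell=v$. Then $\Pi(\ell)$ is the core, and $\ell$ is a state of order $2$. For $n=3$ the small choices $h_1(a)=a_1-a_2$, $h_2(a)=a_1$ and $\Lambda=2$ have all the properties used in Lemma 5.

*The loop $d=2$.* In (3) we have $a=\lambda(1,1,-2)$. The coalitions $3$ and $12$ give $2\lambda\le x_3$ and $2\lambda\le4-x_3$. The optimum is $\lambda=1$, attained with $x=(5,2,2)$. So $\gamma=2$, and $\alpha_S=2$ for all $S\neq\emptyset,N$. Program (5) gives $\hat t=0$, and these six bounds rise by $2$. The new polytope is

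$$\{(7-x_2,\ x_2,\ 2)\mid2\le x_2\le2+\eta\}.$$

*The loop $d=1$.* Now (3) forces $a_3=0$, and its optimum is $a=(\eta/2,-\eta/2,0)$. So $\gamma=2\eta$. The coalitions $1$, $2$, $13$ and $23$ get the mark $2\eta$, and the others get $0$. Program (5) gives $\hat t=3\eta/2$, so these four bounds rise by $\eta/2$. The remaining point is

$$\mathrm{Nu}(v)=(5-\eta/2,\ 2+\eta/2,\ 2).$$

After the first loop, four coalitions are open if $\eta>0$, and none if $\eta=0$. The marks, however, tend to zero with $\eta$. This is how one fixed program covers both cases.

**6. Final comments.**

*The prenucleolus.* Theorem 1 also holds for the prenucleolus of an arbitrary game. One omits the constraints $x_i\ge v(\{i\})$ everywhere. The point $\hat x$ still exists, because the largest excess has compact sublevel sets on the hyperplane $x(N)=v(N)$. The sets $\Pi(\ell)$ are still bounded, and the proofs are otherwise unchanged.

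*Practical use.* The sorting networks of Ajtai et al. (1983) and the term $\mathcal O(n^7)$ in Claim 2 make the constant in Theorem 1 very large. Moreover, small coefficients do not imply small solutions: through repeated doubling, some auxiliary variables take values with exponentially many digits. For numerical work the sequential algorithms remain preferable.

*The remaining gap.* We do not know whether a single program of size $\mathcal O(2^n)$ exists. In our construction the factor $\log n$ arises three times: in sorting the groups, in generating the weights of $\Phi$, and in the number of loops.
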